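# The Price of Conceivability: A Trichotomy for Statement Entailment in Standpoint $\mathcal{EL}+$

Claude

*Autonomous unpublished manuscript*

## Abstract

Standpoint $\mathcal{EL}+$ adds standpoint modalities to a lightweight description logic with role chains. Its statements can express that a conjunction of axioms and negated axioms is conceivable from some standpoint, and entailment of statements has been reported to be in PTime.

We show that this problem is undecidable, already for the fixed statement that two concept names are conceivably incomparable. We then determine exactly which statements are responsible. For every fixed statement, entailment from an input knowledge base is in PTime, coNP-complete, or undecidable, and a condition on the statement's countermodels tells the cases apart. When the statement is part of the input, entailment is in PTime for statements with at most one negated axiom, and coNP-complete for statements with at most one negated concept or role inclusion. It is ExpTime-complete if neither the statement nor the knowledge base contains role chains.

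## 1 Introduction

Ontologies that cover the same domain often disagree, and merging them tends to produce inconsistencies. *Standpoint logic* (Gómez Álvarez and Rudolph 2021) keeps the perspectives apart by means of modal operators: $\Box_s\phi$ says that $\phi$ is unequivocal from standpoint $s$, and $\Diamond_s\phi$ that it is conceivable. These operators can be added to the description logic $\mathcal{EL}$ (Baader, Brandt, and Lutz 2005) without losing polynomial-time satisfiability checking (Gómez Álvarez, Rudolph, and Strass 2023a).

Standpoint $\mathcal{EL}+$ (Gómez Álvarez, Rudolph, and Strass 2023b) further admits role chains, self-loops, and modalised *monomials*, that is, conjunctions of axioms and negated axioms. Its statements are not closed under negation, so entailment does not immediately reduce to satisfiability. Lemma 2 of that paper bridges the gap by asserting that an entailed formula $\Diamond_s[\mu]$ is always witnessed by a standpoint name $u$ for which the normalised knowledge base entails $\Box_u[\mu]$. The following example shows that there need not be such a witness.

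**Example 1 (Specimen Grading).** A hospital $\mathsf H$ and a laboratory $\mathsf L$ never both grade the same specimen:

$$\Box_*[\mathtt{Benign}\sqsubseteq\mathtt{Graded}],\qquad \Box_*[\mathtt{Malignant}\sqsubseteq\mathtt{Graded}],$$
$$\Box_*[\Diamond_{\mathsf H}\mathtt{Graded}\sqcap\Diamond_{\mathsf L}\mathtt{Graded}\sqsubseteq\bot].$$

This entails $\Diamond_*[\neg\mathtt{Benign}(b)\wedge\neg\mathtt{Malignant}(b)]$, since one of the institutions leaves $b$ ungraded. Which one does so depends on the model, and normalisation adds no standpoint names.

No better choice of witnesses can overcome this difficulty.

**Example 2.** If $\Diamond_*[\neg(\top\sqsubseteq A)\wedge\neg(\top\sqsubseteq B)]$ is false, then each precisification makes $A$ or $B$ universal. Under this assumption, the formulas

$$\Box_*[X\sqsubseteq\Diamond_*Z],\qquad \Box_*[Z\sqcap A\sqsubseteq\Box_*Y_1],\qquad \Box_*[Z\sqcap B\sqsubseteq\Box_*Y_2]$$

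force every element of $X$ into $Y_1$ or $Y_2$, and different elements may choose differently. One disjunction of axioms thus yields disjunction of concepts. Together with role chains, this causes undecidability.

Consequently, Theorem 3 and the entailment half of Corollary 5 in (Gómez Álvarez, Rudolph, and Strass 2023b) do not hold. Tractability of satisfiability stands, and it also follows from Lemma 5 below. Our proofs do not rely on results of that paper.

This raises the question: *which statements can one afford to ask?* We answer it for every statement of the logic, including those with nested modalities, self-loops and role chains. Each fixed statement has an entailment problem that is in PTime, coNP-complete, or undecidable (Theorem 15). Counting negations does not determine the case. There are two independent sources of tractability, and hardness arises exactly when a single countermodel defeats both. We also obtain bounds for the case where the statement is part of the input (Corollary 16).

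Several lines of earlier work are related. Negated atoms in conjunctive queries act as disjunctive constraints and can make query answering over lightweight ontologies undecidable (Rosati 2007; Gutiérrez-Basulto et al. 2015). Our statements have no variables to join, and the effect comes from the modal dimension instead. Ozaki and Troquard (2019) study Boolean combinations of $\mathcal{EL}$ axioms with epistemic operators. Gómez Álvarez and Rudolph (2025) give a NExpTime bound for monodic standpoint two-variable logic with counting, which does not cover unrestricted role chains. Classifying one problem at a time follows Schaefer (1978) and, in description logics, Lutz and Wolter (2012), who fix the ontology where we fix the query. Explaining tractability by closure operations is an idea from constraint satisfaction (Jeavons, Cohen, and Gyssens 1997).

Section 2 recalls the logic and defines the conditions used in the classification. Section 3 proves the upper bounds, and Section 4 proves the lower bounds and the trichotomy. Section 5 lists open problems. Three technical proofs are given in the appendix.

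## 2 Syntax, Semantics, and Reasoning Problems

**Syntax.** We use concept names $A$, role names $R$, individual names $a$, and standpoint names $s$, among them the universal standpoint $*$. *Concepts* are given by

$$C::=\top\mid\bot\mid A\mid C\sqcap C\mid\exists R.C\mid\exists R.\mathsf{Self}\mid\Diamond_sC\mid\Box_sC .$$

An *axiom* is either an *inclusion*, of the form $C\sqsubseteq D$ or $R_1\circ\dots\circ R_n\sqsubseteq R$ with $n\ge1$, or an *assertion*, of the form $C(a)$ or $R(a,b)$. A *literal* is an axiom or a negated axiom, and a *monomial* $\mu$ is a conjunction of literals.

A *statement* is a formula $\Box_s[\mu]$ or $\Diamond_s[\mu]$, or a possibly negated *sharpening* $s_1\cap\dots\cap s_n\preceq u$, where $u$ is a standpoint name or $\mathbf 0$. A *knowledge base* (KB) is a finite set of statements. An input is *chain-free* if $n=1$ in all its role inclusions.

We write $\mathrm{ne}(C)$ for $\neg(C\sqsubseteq\bot)$. We also put $\mathrm{lhs}(C\sqsubseteq D)=C$ and $\mathrm{lhs}(R_1\circ\dots\circ R_n\sqsubseteq R)=\exists R_1.\cdots\exists R_n.\top$.

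**Semantics.** A *structure* $\mathfrak D=\langle\Delta,\Pi,\sigma,\gamma\rangle$ has a non-empty domain $\Delta$ and a set $\Pi$ of precisifications, which we call *worlds*. Each standpoint name $t$ receives a non-empty set $\sigma(t)\subseteq\Pi$ of *$t$-worlds*, with $\sigma(*)=\Pi$. We set $\sigma(\mathbf 0)=\emptyset$. Each $\gamma(\pi)$ is an ordinary interpretation over $\Delta$, and an individual name denotes the same element in all worlds.

The extension $C^\pi$ is defined as usual, with

$$(\Diamond_tC)^\pi=\bigcup_{\pi'\in\sigma(t)}C^{\pi'},\qquad(\Box_tC)^\pi=\bigcap_{\pi'\in\sigma(t)}C^{\pi'}.$$

These two kinds of concepts are called *modal*, and their extensions do not depend on $\pi$. Monomials are evaluated at worlds. The formula $\Box_t[\mu]$ holds if $\mu$ holds at all $t$-worlds, and $\Diamond_t[\mu]$ holds if $\mu$ holds at some $t$-world. A sharpening holds if $\bigcap_i\sigma(s_i)\subseteq\sigma(u)$.

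To *inflate* a structure or interpretation by a non-empty set $X$, replace each element $d$ by the copies $(d,x)$ for $x\in X$. Concept and role names are evaluated on first coordinates, and each individual name denotes one chosen copy of its former value. Every extension $C^\pi$ becomes $C^\pi\times X$, and all axioms keep their truth values.

**Probes.** We often need an element to test an axiom $\xi$. A *probe* for $\xi$ consists of a fresh role name $P$ and a fresh concept name $N$, used as follows, where $c$ is an individual name.

| $\xi$ | question | $\mathrm{yes}_\xi$ |
|---|---|---|
| $C\sqsubseteq D$ | $\mathrm{ask}_\xi=\exists P.C$ | $\exists P.D$ |
| $R_1\circ\dots\circ R_n\sqsubseteq R$ | $\mathrm{ask}_\xi=\exists P.\exists R_1.\cdots\exists R_n.N$ | $\exists P.\exists R.N$ |
| $C(a)$ | $\mathrm{Ask}_\xi(c)=P(c,a)$ | $\exists P.C$ |
| $R(a,b)$ | $\mathrm{Ask}_\xi(c)=P(c,a)\wedge N(b)$ | $\exists P.\exists R.N$ |

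For an inclusion $\xi$, we let $\mathrm{Ask}_\xi(c)$ be the assertion $\mathrm{ask}_\xi(c)$, and we let $\mathrm{Ask}_\xi(X)$ be $X\sqsubseteq\mathrm{ask}_\xi$ for a concept name $X$. An element *asks* an inclusion $\xi$ if it belongs to $\mathrm{ask}_\xi$. The element $c$ asks an assertion $\xi$ if $\mathrm{Ask}_\xi(c)$ holds.

**Lemma 1.** *Let $\pi$ be a world.*

(a) *If $\xi$ holds at $\pi$, then every element that asks $\xi$ at $\pi$ lies in $\mathrm{yes}_\xi^\pi$.*

(b) *If $\xi$ is an assertion, let $U=\{c\}$. Otherwise let $U\subseteq\Delta$, and assume $U=\emptyset$ or $\mathrm{lhs}(\xi)^\pi\ne\emptyset$. Then the probe can be interpreted at $\pi$ so that all elements of $U$ ask $\xi$, $\mathrm{yes}_\xi^\pi\subseteq U$, and $\mathrm{yes}_\xi^\pi=\emptyset$ if $\xi$ fails at $\pi$.*

*Proof.* Part (a) is immediate. In (b), make $P$ empty if $U$ is empty. Otherwise, for $C\sqsubseteq D$, choose $d\in C^\pi$, outside $D^\pi$ if possible, and put $P^\pi=U\times\{d\}$. For a role inclusion, choose $(d,d')$ in the composition, outside $R^\pi$ if possible, and put $P^\pi=U\times\{d\}$ and $N^\pi=\{d'\}$. For assertions, put $P^\pi=\{(c,a)\}$ and, where needed, $N^\pi=\{b\}$. ∎

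**Normalisation.** A KB is *normal* if it consists of unnegated sharpenings and formulas $\Box_t[\xi]$ with $\xi$ an axiom. We normalise by the following replacements, using fresh $v$, $c$ and probes each time.

- $\Diamond_t[\mu]$ becomes $v\preceq t$ and $\Box_v[\mu]$.
- $\neg(s_1\cap\dots\cap s_n\preceq u)$ becomes $v\preceq s_1,\dots,v\preceq s_n$ and, unless $u=\mathbf 0$, also $v\cap u\preceq\mathbf 0$.
- Boxed conjunctions are split.
- $\Box_t[\neg\xi]$ becomes $\Box_t[\mathrm{Ask}_\xi(c)]$ and $\Box_t[\mathrm{yes}_\xi\sqsubseteq\bot]$.

This is a variant of the first normalisation phase of Gómez Álvarez, Rudolph, and Strass (2023b). Interpreting each $v$ by one witnessing world and applying Lemma 1 gives the following.

**Lemma 2.** *Normalisation takes polynomial time. Every model of the result is a model of the original KB. Every model of the original KB becomes a model of the result by reinterpreting fresh names. Here the fresh standpoints can be made singletons, and the fresh individuals can be interpreted arbitrarily.*

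**Reasoning problems.** In *statement entailment*, we are given a KB $\mathcal K$ and a statement $\varphi$ and ask whether $\mathcal K\models\varphi$. Fixing $\varphi$ gives the problem that we classify.

> **Problem:** $\mathrm{Ent}(\varphi)$
> **Input:** A Standpoint $\mathcal{EL}+$ knowledge base $\mathcal K$.
> **Question:** Does $\mathcal K\models\varphi$ hold?

Both problems are recursively enumerable (r.e.), by the standard translation into two-sorted first-order logic. For a possibly negated sharpening, entailment reduces to one satisfiability test. For $\Box_s[\mu]$, it reduces to one test for each literal of $\mu$. We therefore concentrate on

$$\varphi=\Diamond_s[\mu],\qquad\mu=\alpha_1\wedge\dots\wedge\alpha_m\wedge\neg\beta_1\wedge\dots\wedge\neg\beta_k,$$

and keep this notation throughout. A *countermodel* is a structure in which no $s$-world satisfies $\mu$.

**States and conflicts.** The *value* of an axiom $\xi$ at a world is

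- $0$ if $\xi$ is an inclusion and $\mathrm{lhs}(\xi)$ is empty,
- $1$ if $\xi$ is true and the previous case does not apply,
- $2$ if $\xi$ is false.

The *state* of a world maps each $\alpha_i$ and $\beta_j$ to its value. It determines whether the world satisfies $\mu$. Having state $p$ is expressed by a monomial $\mu_p$, which uses $\mathrm{lhs}(\xi)\sqsubseteq\bot$ and $\mathrm{ne}(\mathrm{lhs}(\xi))$ to separate the values $0$ and $1$.

A state or world is *active* if no $\beta_j$ has value $0$. This is expressed by the conjunction $\mathrm{Act}$ of the literals $\mathrm{ne}(\mathrm{lhs}(\beta_j))$ for the inclusions $\beta_j$. The *excuses* are the literals $\neg\alpha_i$ and those $\beta_j$ that are assertions. A state or world is *excused* if it satisfies an excuse. Neither inactive nor excused states satisfy $\mu$.

We define the *join* and the *product* of two states pointwise:

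$$(p\vee q)(\xi)=\max(p(\xi),q(\xi)),\qquad (p\cdot q)(\xi)=\min(2,\,p(\xi)\,q(\xi)).$$

Both operations are associative, commutative and idempotent.

**Definition 1.** The *spectrum* of a structure is the set of states of its $s$-worlds. A *spectrum of $\varphi$* is the spectrum of a countermodel. Two states $p,q$ in a spectrum of $\varphi$ form

- a *join conflict* if $p\vee q$ satisfies $\mu$,
- a *product conflict* if $p\cdot q$ satisfies $\mu$,
- a *fork* if they form a product conflict and neither is excused.

Both states of a product conflict are active, and a fork is a conflict of both kinds. There are finitely many states, so each spectrum of $\varphi$ is contained in a *maximal* one.

## 3 Model Constructions and Upper Bounds

**Products.** The product $\mathfrak D\times\mathfrak D'$ has domain $\Delta\times\Delta'$, worlds $\Pi\times\Pi'$ and standpoints $\sigma(t)\times\sigma'(t)$. All other names are interpreted componentwise. The *padded product* $\mathfrak D\oplus\mathfrak D'$ has the same worlds and standpoints. At $(\pi,\pi')$ it is the disjoint union of $\gamma(\pi)\times\gamma'(\pi')$, $\gamma(\pi)$ and $\gamma'(\pi')$, with the individuals in the first part.

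**Lemma 3.** *If $\pi,\pi'$ have states $p,q$, then $(\pi,\pi')$ has state $p\cdot q$ in the product and state $p\vee q$ in the padded product. In the padded product, any axiom holds at $(\pi,\pi')$ iff it holds at both $\pi$ and $\pi'$.*

*Proof.* By induction on $C$, using non-emptiness of standpoints, the extension of $C$ is $C^\pi\times C^{\pi'}$ in the product and $(C^\pi\times C^{\pi'})\uplus C^\pi\uplus C^{\pi'}$ in the padded product. The same holds for compositions of roles. For non-empty sets $X,X'$, we have $X\times X'\subseteq Y\times Y'$ iff $X\subseteq Y$ and $X'\subseteq Y'$. The claims follow. ∎

**Layers.** To modify one world at a time, we adapt the quasimodel technique (Gabbay et al. 2003). Fix an input consisting of a normal KB $\mathcal K$ and possibly further formulas, such as $\varphi$. We consider only the standpoints and individuals of the input, which we assume to include $*$ and at least one individual. Let $\mathrm{Sub}$ contain all subconcepts of the input, $\top$, $\bot$, and all $\Diamond_t\top$. Let $\mathrm{Mod}$ be the set of its modal members.

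Write $t\le u$ if $u$ lies in the closure of $\{t,*\}$ under the sharpenings of $\mathcal K$, read as Horn rules. Then $\sigma(t)\subseteq\sigma(u)$ in every model. If $t\le\mathbf 0$ for some $t$, then $\mathcal K$ is unsatisfiable. All our algorithms test this first, so we exclude it from now on.

Let $\mathrm{Ax}(t)$ contain, for all $u\ge t$,

- the axioms $\xi$ with $\Box_u[\xi]\in\mathcal K$,
- $\Box_uC\sqsubseteq C$ for $\Box_uC\in\mathrm{Mod}$, and $C\sqsubseteq\Diamond_uC$ for $\Diamond_uC\in\mathrm{Mod}$.

A *$t$-layer* is an ordinary model of $\mathrm{Ax}(t)$, labelled with $t$, in which modal concepts are treated as concept names. Each $t$-world of a model of $\mathcal K$ is a $t$-layer in the evident way.

The *modal type* of an element is the set of members of $\mathrm{Mod}$ that contain it. A modal type $\tau$ *demands $C$ at $t$* if $\Diamond_tC\in\tau$. It *demands $\neg C$ at $t$* if $\Box_tC\in\mathrm{Mod}\setminus\tau$. An element of a $t$-layer *meets* such a demand if it lies in $C$, or outside $C$, respectively.

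**Definition 2.** A set of layers is *coherent* if it contains a $t$-layer for every $t$ and the following hold.

- (L1) All its layers realise the same modal types, and each individual has the same modal type in all of them.
- (L2) Each demand at $t$ of a realised modal type is met by an element of that type in one of its $t$-layers.
- (L3) Each demand at $t$ of an individual is met by that individual in one of its $t$-layers.

**Lemma 4.** *For each coherent set there is a model of $\mathcal K$ whose worlds are copies of layers in the set. A copy of a $t$-layer is a $u$-world iff $t\le u$. It satisfies the same axioms over $\mathrm{Sub}$ as the layer.*

The proof is in Appendix A, as is that of the following subroutine. A *conditional axiom* has the form $\Box_t[\eta_1\wedge\dots\wedge\eta_n\to\xi]$. Its *head* $\xi$ is an axiom, and each $\eta_l$ is a concept assertion or a literal $\mathrm{ne}(C)$. The implication must hold at each $t$-world.

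**Lemma 5.** *For each fixed $h$, satisfiability of KBs extended by conditional axioms with at most $h$ distinct heads is in PTime.*

**Repairing models.** The next lemma says that a single excused $t$-world can excuse all other $t$-worlds, provided that the individuals keep their witnesses.

**Lemma 6.** *Let $\mathcal K$ be normal and $\mathfrak D\models\mathcal K$. Suppose that for each $t\le s$:*

(i) *no $t$-world satisfies $\mu$, or some $t$-world is excused;*

(ii) *each demand of an individual at $t$ is met by that individual in a $t$-world that does not satisfy $\mu$.*

*Then $\mathcal K\not\models\varphi$.*

*Proof.* For each $t$ and each $\pi\in\sigma(t)$ we form a $t$-layer. If $t\not\le s$ or $\pi$ does not satisfy $\mu$, take $\pi$ itself. Otherwise, (i) provides an excused $t$-world $\pi_t$. Take the disjoint union of the layers $\pi_t$ and $\pi$, with the individuals interpreted in $\pi_t$.

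In this union, each element keeps its concept memberships. An inclusion holds iff it holds in both parts, and assertions are evaluated in $\pi_t$. So the union satisfies $\mathrm{Ax}(t)$ and is excused.

All these layers realise exactly the modal types of $\mathfrak D$, and (L1) holds. Condition (L2) holds since each $t$-world is part of a $t$-layer. Condition (L3) is immediate for $t\not\le s$ and follows from (ii) for $t\le s$. No $t$-layer with $t\le s$ satisfies $\mu$, so Lemma 4 yields a countermodel satisfying $\mathcal K$. ∎

**Lemma 7.** *Let $\mathcal S$ be a maximal spectrum of $\varphi$.*

(a) *If $\mathcal S$ has no join conflict, then it is closed under joins.*

(b) *If $\mathcal S$ has no fork, then it contains every product $p\cdot q$ with $p,q\in\mathcal S$ that does not satisfy $\mu$.*

*Proof.* Let $\mathfrak D$ be a countermodel with spectrum $\mathcal S$.

(a) The structure $\mathfrak D\oplus\mathfrak D$ is a countermodel. Its spectrum consists of all joins of two members of $\mathcal S$, so it contains $\mathcal S$. By maximality it equals $\mathcal S$.

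(b) Let $\mathcal S'\supseteq\mathcal S$ be the set of the products in question, and let $\mathcal K$ be the normalisation of $\{\Diamond_s[\mu_p]\mid p\in\mathcal S'\}$. By Lemmas 2 and 3, $\mathfrak D\times\mathfrak D$ can be made a model of $\mathcal K$ in which each fresh standpoint is a single world with state in $\mathcal S'$, and all individuals denote diagonal elements.

We check the conditions of Lemma 6. They are trivial for fresh standpoints. For any other $t\le s$, we have $t=s$ or $s=*$, so $\sigma(t)\subseteq\sigma(s)$ in $\mathfrak D$.

If some $t$-world $\pi$ of $\mathfrak D$ is excused, so is $(\pi,\pi)$. If none is, then a pair of $t$-worlds satisfying $\mu$ would give a fork. This proves (i). An individual has the same demands at $t$ as the corresponding element of $\mathfrak D$. They are therefore met in diagonal worlds $(\pi,\pi)$, whose states lie in $\mathcal S$. This proves (ii).

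Hence some countermodel has a spectrum containing $\mathcal S'$, and maximality gives $\mathcal S'=\mathcal S$. ∎

**Algorithms.** The next three lemmas allow $\varphi$ to be part of the input. In their proofs, $\mathcal K$ is assumed normal.

**Lemma 8.** *Entailment of diamond formulas with at most one negated axiom is in PTime.*

*Proof.* Let $\beta$ be the negated axiom. If there is none, add the valid literal $\neg(\top\sqsubseteq\bot)$ to $\mu$. A *context* is a pair $(t,B(a))$ with $t\le s$, $\Diamond_tB\in\mathrm{Mod}$, and $a$ an individual. For a set $T$ of contexts, put

$$\mathcal K_T=\mathcal K\cup\{\Box_t[B(a)\to\beta]\mid(t,B(a))\in T\}.$$

Starting from $T=\emptyset$, add $(t,B(a))$ to $T$ whenever $\mathcal K_T\cup\{\Diamond_t[B(a)\wedge\neg\alpha_i]\}$ is unsatisfiable for every $i$. By Lemma 5, the final $T$ is reached in polynomial time. By induction on the additions, every countermodel that satisfies $\mathcal K$ also satisfies $\mathcal K_T$. So $\mathcal K\models\varphi$ if the final $\mathcal K_T$ is unsatisfiable.

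Suppose it is satisfiable. Each context $(t,B(a))\notin T$ has a *witness model* of $\mathcal K_T$, with a $t$-world that satisfies $B(a)$ and falsifies some $\alpha_i$. Let $\mathfrak D$ be the iterated padded product of one model of $\mathcal K_T$ and two copies of each witness model. Its worlds are tuples, and an axiom holds at a tuple iff it holds in all components. Sharpenings are preserved as well, so $\mathfrak D\models\mathcal K_T$. We apply Lemma 6.

For (i), take any individual $a$. If $(t,\top(a))\in T$, then all $t$-worlds satisfy $\beta$. Otherwise the witness model provides an excused tuple.

For (ii), suppose first that $a$ demands $B$ at $t$. Then $(\Diamond_tB)(a)$ holds in all components, so in each we can choose a $t$-world satisfying $B(a)$. If $(t,B(a))\in T$, the resulting tuple satisfies $\beta$. Otherwise, make the choice in its witness model so that some $\alpha_i$ fails.

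Suppose now that $a$ demands $\neg C$ at $t$. Choose a component and a $t$-world in it that falsifies $C(a)$. If $(t,\top(a))\in T$, then every tuple of $t$-worlds extending this choice satisfies $\beta$. Otherwise, at least one copy of the witness model of $(t,\top(a))$ is still free, and we use it to falsify some $\alpha_i$.

Thus $\mathcal K\not\models\varphi$. ∎

Call $\varphi$ *tame* if, for each countermodel, some $\beta\in\{\beta_1,\dots,\beta_k,\top\sqsubseteq\bot\}$ holds at all its active, unexcused $s$-worlds. If at most one $\beta_j$ is an inclusion, then $\varphi$ is tame, since an unexcused world can only violate $\mu$ by satisfying that inclusion.

**Lemma 9.** *There is an NP algorithm that decides $\mathcal K\not\models\varphi$ whenever $\varphi$ is tame.*

*Proof.* Guess $\beta$ as above, and extend $\mathcal K$ by the following guessed formulas.

- For each $t\le s$, add either $\Box_t[\mathrm{Act}\to\beta]$ or $\Diamond_t[\lambda]$ for an excuse $\lambda$.
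- For each individual $a$ and each $M\in\mathrm{Mod}$, add either $\Box_*[M(a)]$ or $\Box_*[\neg M(a)]$.
- For each resulting demand of $a$ at some $t\le s$, add $\Diamond_t[\eta\wedge\lambda]$. Here $\eta$ is $C(a)$ or $\neg C(a)$, as demanded, and $\lambda$ is some $\neg\alpha_i$ or $\beta_j$.

Accept if the result is satisfiable, which is tested by Lemma 5. Every model of the result fulfils the conditions of Lemma 6, so acceptance implies $\mathcal K\not\models\varphi$. Conversely, successful guesses can be read off any countermodel satisfying $\mathcal K$, with tameness justifying the first item. ∎

**Lemma 10.** *Statement entailment is in ExpTime if both $\mathcal K$ and $\varphi$ are chain-free.*

The proof is in Appendix A. We now turn to fixed statements.

**Theorem 11.**

(a) *If no spectrum of $\varphi$ has a fork, then $\mathrm{Ent}(\varphi)$ is in coNP.*

(b) *If no spectrum of $\varphi$ has both a join conflict and a product conflict, then $\mathrm{Ent}(\varphi)$ is in PTime.*

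*Proof.* (a) Let $\mathcal S$ be a maximal spectrum, and let $G$ be the set of its active, unexcused states. The product of two members of $G$ is active and unexcused. It does not satisfy $\mu$, as there is no fork. By Lemma 7(b), $G$ is thus closed under products.

If $G\ne\emptyset$, the product of all its members lies in $G$ and violates $\mu$. It therefore gives value $1$ to some $\beta_j$, and then so does every member of $G$. If $G=\emptyset$, take $\beta=(\top\sqsubseteq\bot)$. Hence $\varphi$ is tame, and Lemma 9 applies.

(b) For each of the finitely many maximal spectra $\mathcal S$, we give a polynomial-time test with two properties. It succeeds only if $\mathcal K\not\models\varphi$, and it succeeds whenever $\mathcal K$ has a model whose spectrum is contained in $\mathcal S$. Running all these tests decides the problem.

*Case 1: $\mathcal S$ has no join conflict.* Consider the states of $\mathcal S$ that satisfy all $\alpha_i$. If there are any, their join lies in $\mathcal S$ by Lemma 7(a), so they all satisfy a common $\beta=\beta_j$. If there are none, put $\beta=(\top\sqsubseteq\bot)$. The test is whether $\mathcal K\not\models\Diamond_s[\alpha_1\wedge\dots\wedge\alpha_m\wedge\neg\beta]$. It has both properties, and Lemma 8 decides it.

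*Case 2: $\mathcal S$ has no product conflict.* By Lemma 7(b), $\mathcal S$ is closed under products. Let $G_0$ be the set of its active states.

Suppose that $G_l$ is non-empty and that no $\beta_j$ holds throughout $G_l$. The product of all members of $G_l$ then gives value $2$ to every $\beta_j$. Since it lies in $\mathcal S$, it also gives value $2$ to some $\alpha_i$, which we call $\xi_{l+1}$. So $\xi_{l+1}$ has non-zero value throughout $G_l$ and fails in some member. Let $G_{l+1}\subsetneq G_l$ consist of the members that satisfy $\xi_{l+1}$.

The process stops at some $G_r$. Let $\beta$ be a $\beta_j$ that holds throughout $G_r$, or $\top\sqsubseteq\bot$ if $G_r=\emptyset$. With a fresh individual $c$ and fresh probes, we test satisfiability of $\mathcal K$ together with

$$\Box_s[\mathrm{Act}\wedge\mathrm{yes}_{\xi_1}(c)\wedge\dots\wedge\mathrm{yes}_{\xi_l}(c)\to\mathrm{Ask}_{\xi_{l+1}}(c)]\qquad(0\le l<r),$$
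$$\Box_s[\mathrm{Act}\wedge\mathrm{yes}_{\xi_1}(c)\wedge\dots\wedge\mathrm{yes}_{\xi_r}(c)\to\beta].$$

After splitting conjunctive heads, the number of heads depends only on $\varphi$, so Lemma 5 applies.

In a model of these axioms, an $s$-world satisfying $\mu$ would be active and satisfy every $\xi_l$. By Lemma 1(a) and induction, it would satisfy every $\mathrm{yes}_{\xi_l}(c)$, and thus $\beta$. This is impossible, so the model is a countermodel.

Conversely, take a model of $\mathcal K$ whose spectrum is contained in $\mathcal S$. At each $s$-world, interpret the probe of $\xi_l$ by Lemma 1(b) with $U=\{c\}$ if $\xi_l$ has non-zero value, and leave it empty otherwise. Then $\mathrm{yes}_{\xi_l}(c)$ implies $\xi_l$. An $s$-world satisfying the body with $l$ answers therefore has its state in $G_l$. For $l<r$, the value of $\xi_{l+1}$ there is non-zero, so $c$ asks it. For $l=r$, the world satisfies $\beta$. ∎

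## 4 Lower Bounds and the Trichotomy

**Forks yield disjunction.** A *covering ontology* is a finite set of modality-free axioms and *coverings* $X\sqsubseteq Y_1\sqcup Y_2$ between concept names. It is read in ordinary interpretations.

**Lemma 12.** *Suppose that some spectrum of $\varphi$ has a fork. Then each covering ontology $\mathcal O$ can be translated, axiom by axiom and in polynomial time, into a KB $\mathcal K$ such that $\mathcal O$ is consistent iff $\mathcal K\not\models\varphi$. All role inclusions of $\mathcal K$ occur in $\mathcal O$ or $\varphi$.*

*Proof.* We may assume that $\mathcal O$ and $\varphi$ share no names. Let $\pi_1,\pi_2$ be $s$-worlds of a countermodel $\mathfrak D$ whose states form a fork. For each inclusion $\beta_j$, choose $l(j)\in\{1,2\}$ such that $\beta_j$ fails at $\pi_{3-l(j)}$.

Translate each ordinary axiom $\xi$ to $\Box_*[\xi]$. For each covering $X\sqsubseteq Y_1\sqcup Y_2$, take a fresh standpoint $t$ and fresh probes. Let $Q$ be the conjunction of the concepts $\mathrm{ask}_{\beta_j}$ for the inclusions $\beta_j$, and add

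- $t\preceq s$ and $\Box_*[X\sqsubseteq\Diamond_tQ]$,
- $\Box_t[\alpha_i]$ for all $i$, and $\Box_t[\neg\beta_j]$ for the assertions $\beta_j$,
- $\Box_t[\mathrm{yes}_{\beta_j}\sqsubseteq\Box_*Y_{l(j)}]$ for the inclusions $\beta_j$.

Consider a countermodel satisfying $\mathcal K$, and an element that lies in $X$ at some world. It asks all inclusions $\beta_j$ at some $t$-world. That world is unexcused and violates $\mu$, so it satisfies one of these inclusions. By Lemma 1(a), the element lies in $\Box_*Y_1$ or in $\Box_*Y_2$. Thus every world is a model of $\mathcal O$.

Conversely, let $\mathcal J\models\mathcal O$. Inflate $\mathfrak D$ by the domain of $\mathcal J$, and $\mathcal J$ by the domain of $\mathfrak D$, so that the two domains coincide. Interpret the names of $\mathcal O$ at all worlds as in $\mathcal J$.

For each covering, put $\sigma(t)=\{\pi_1,\pi_2\}$. Both worlds are active, so we can interpret the probes at $\pi_l$ by Lemma 1(b) with $U=Y_l$. Then $X\subseteq Y_1\cup Y_2\subseteq\Diamond_tQ$. At $\pi_l$, the concept $\mathrm{yes}_{\beta_j}$ is contained in $Y_l$, and it is empty unless $l(j)=l$. The remaining formulas hold because both worlds are unexcused. We have obtained a countermodel satisfying $\mathcal K$. ∎

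**Theorem 13.** *Suppose that some spectrum of $\varphi$ has a fork.*

(a) *$\mathrm{Ent}(\varphi)$ is r.e.-complete. This holds even for inputs $\mathcal K_0\cup\mathcal A$, where $\mathcal K_0$ is a suitable fixed KB and $\mathcal A$ consists of formulas $\Box_*[A(a)]$ and $\Box_*[R(a,b)]$.*

(b) *If $\varphi$ is chain-free, then $\mathrm{Ent}(\varphi)$ is ExpTime-hard on chain-free KBs.*

*Proof.* (a) We adapt the grammar encoding of Baldoni, Giordano, and Martelli (1998). Fix a Turing machine with an r.e.-complete language. Its accepting computations, written as words over an alphabet $\Sigma$, form the intersection of two context-free languages $L_1,L_2$ (Hopcroft and Ullman 1979, Section 8.6). The machine accepts $x$ iff some word of $L_1\cap L_2$ begins with $w=q_0x\#$, where $q_0$ is the initial state.

Take grammars for $L_1,L_2$ in Chomsky normal form, with disjoint non-terminals and start symbols $S_1,S_2$. Use all grammar symbols as role names. The fixed part of $\mathcal O$ has $V\circ W\sqsubseteq U$ for each production $U\to VW$, and $a\sqsubseteq U$ for each production $U\to a$. It further has

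$$T\sqsubseteq\exists a.T\quad(a\in\Sigma),\qquad T\sqsubseteq Y_1\sqcup Y_2,\qquad B\sqcap\exists S_l.Y_l\sqsubseteq\bot\quad(l=1,2).$$

The variable part asserts a path spelling $w$ from $c_0$ to $c_{|w|}$, together with $B(c_0)$ and $T(c_{|w|})$.

Suppose $wv\in L_1\cap L_2$. In any model, a path spelling $wv$ leads from $c_0$ to an element of $T$. This element is both an $S_1$-successor and an $S_2$-successor of $c_0$, so it lies in neither $Y_1$ nor $Y_2$. Hence $\mathcal O$ is inconsistent.

If there is no such $v$, we define a model on $\Sigma^*$. Interpret each symbol $U$ as $\{(u,uv)\mid U\Rightarrow^*v\}$ and the individuals as the prefixes of $w$. Put $B=\{\varepsilon\}$, $T=w\Sigma^*$ and $Y_l=\Sigma^*\setminus L_l$. All axioms hold.

So $\mathcal O$ is inconsistent iff $x$ is accepted, and Lemma 12 completes the reduction.

(b) Subsumption with respect to general TBoxes is ExpTime-hard in $\mathcal{EL}$ with disjunction (Baader, Brandt, and Lutz 2005). Naming subconcepts turns such a TBox into a covering ontology without role inclusions. It fails to entail $A\sqsubseteq B$ iff it is consistent with $A(a)$, $A'(a)$ and $A'\sqcap B\sqsubseteq\bot$, for fresh $A'$. Apply Lemma 12. ∎

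**Two conflicts yield 3SAT.** Without a fork, a product conflict still forces a choice, but its outcome may only be visible as the non-emptiness of a concept. A join conflict allows us to combine such outcomes.

**Theorem 14.** *Suppose that no spectrum of $\varphi$ has a fork, but some spectrum has both a join conflict and a product conflict. Then $\mathrm{Ent}(\varphi)$ is coNP-hard, even on KBs whose role inclusions all occur in $\varphi$.*

*Proof.* Take a maximal spectrum $\mathcal S$ with a join conflict $p_1,p_2$ and a product conflict $q_1,q_2$, and a countermodel $\mathfrak D$ with this spectrum. If $p_1$ and $p_2$ are both active, they also form a product conflict, and we choose $q_l=p_l$.

Let $I$ be the set of indices $i$ such that $\alpha_i$ fails in $q_1$ or $q_2$. Since $q_1\cdot q_2$ satisfies $\mu$, each such $\alpha_i$ is an inclusion, with value $2$ in one of $q_1,q_2$ and value $0$ in the other.

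*Gadgets.* Fix a fresh individual $c$. A *signal* is a fresh concept name $X$ for which we add $\Box_*[X\sqsubseteq\Box_*X]$, so that its extension is the same in all worlds. A *gadget* is specified by

- for each $j$, an *input* $X_j$, which is $c$ or a signal, and which is $c$ if $\beta_j$ is an assertion;
- a set $I'\in\{I,\emptyset\}$;
- *outputs* $Y_j$ for each $j$ and $Z_i$ for each $i\in I'$, each of which is a signal or $\bot$.

With a fresh standpoint $t$ and fresh probes, the gadget consists of $t\preceq s$ and

$$\Box_t[\mathrm{Ask}_{\beta_j}(X_j)],\qquad\Box_t[\mathrm{yes}_{\beta_j}\sqsubseteq Y_j]\qquad\text{for all }j,$$
$$\Box_t[\alpha_i]\ \text{ for }i\notin I',\qquad\Box_t[\mathrm{lhs}(\alpha_i)\sqsubseteq Z_i]\ \text{ for }i\in I'.$$

We identify the input $c$ with the set $\{c\}$, and use two facts.

(G1) In every countermodel satisfying the gadget, $X_j\subseteq Y_j$ for some $j$, or $Z_i\neq\emptyset$ for some $i\in I'$.

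Indeed, there is a $t$-world, and it satisfies some $\beta_j$ or falsifies some $\alpha_i$. In the first case, use Lemma 1(a). In the second, $i\in I'$ and $\mathrm{lhs}(\alpha_i)$ is non-empty.

(G2) Interpret each signal in $\mathfrak D$ as $\emptyset$ or $\Delta$. The gadget can be satisfied by interpreting its standpoint and probes whenever some $p\in\mathcal S$ *fits*, in the following sense:

- $p(\alpha_i)\le1$ for each $i\notin I'$;
- $p(\alpha_i)=0$ or $Z_i=\Delta$ for each $i\in I'$;
- for each $j$, we have $X_j=\emptyset$, or $p(\beta_j)=2$, or both $p(\beta_j)=1$ and $Y_j=\Delta$.

Indeed, let $\sigma(t)$ consist of one $s$-world with state $p$, and apply Lemma 1(b) with $U=X_j$.

*Variables.* Given a 3CNF formula, introduce for each variable two signals $V_1,V_2$, one for each of its literals. Add the gadget with $I'=I$ and all inputs equal to $c$, whose outputs are as follows. We put $Y_j=V_l$ for an $l$ with $q_{3-l}(\beta_j)=2$, and $Z_i=V_l$ for the $l$ with $q_l(\alpha_i)=2$.

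By (G1), $V_1$ or $V_2$ is non-empty. If $I=\emptyset$, then even $c\in V_1\cup V_2$. Conversely, if $V_l=\Delta$, then $q_l$ fits.

*Clauses.* For a clause, let $X,Y,Z$ be the signals of the complements of its three literals. We distinguish three cases. In Case 1 we call a signal *on* if it contains $c$, and in the other cases if it is non-empty. In each case we prevent $X,Y,Z$ from all being on.

*Case 1: $p_1,p_2$ are active.* Then $I=\emptyset$. Add $\Box_*[X\sqcap Y\sqcap Z\sqsubseteq\bot]$.

In the remaining cases, we may assume that $p_1$ is inactive. Replace each inactive $p_l$ by $p_l\cdot q_1\cdot q_2$. A product with an inactive factor is inactive, so the new state lies in $\mathcal S$ by two applications of Lemma 7(b). It satisfies all $\alpha_i$ and gives value $0$ to those with $i\in I$. On the $\beta_j$, the replacement changes value $1$ to $2$ and changes nothing else. In particular, $p_1,p_2$ still form a join conflict.

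Put $J=\{j\mid p_1(\beta_j)=0\}$. For $j\notin J$, we have $p_1(\beta_j)=2$. For $j\in J$, the axiom $\beta_j$ is an inclusion and $p_2(\beta_j)=2$.

*Case 2: $p_2$ is active.* Take a new signal $X'$ and a gadget with $I'=\emptyset$. For $j\in J$, its input is $X$ and its output is $\bot$. For $j\notin J$, its input is $c$ and its output is $X'$.

By (G1), $X\ne\emptyset$ implies $c\in X'$. If $X=X'=\emptyset$, then $p_1$ fits. If $X=X'=\Delta$, then $p_2$ fits. Do the same for $Y$ and $Z$, and add $\Box_*[X'\sqcap Y'\sqcap Z'\sqsubseteq\bot]$.

*Case 3: $p_2$ is inactive.* Now each assertion $\beta_j$ has value $2$ in both $p_1$ and $p_2$. Let $\mathrm{Gate}(X,Y;W)$ be the gadget with $I'=I$ and all outputs equal to $W$. Its input is $Y$ for $j\in J$, it is $c$ for the assertions $\beta_j$, and it is $X$ for all other $j$.

By (G1), if $X$ and $Y$ are non-empty, then so is $W$. If $Y=\emptyset$, then $p_1$ fits. If $X=\emptyset$, then $p_2$ fits. If $W=\Delta$, then $q_1$ fits. Add $\mathrm{Gate}(X,Y;W)$ and $\mathrm{Gate}(W,Z;\bot)$ for a new signal $W$.

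*Correctness.* Let $\mathcal K$ be the resulting KB. Given a countermodel satisfying $\mathcal K$, choose for each variable a literal whose signal is on, and make it true. No clause is falsified.

Conversely, given a satisfying assignment, interpret the signals of true literals in $\mathfrak D$ as $\Delta$ and those of false literals as $\emptyset$. In Case 2, let each primed signal equal its unprimed one. In Case 3, put $W=X\cap Y$. Every gadget then has a fitting state. Distinct gadgets have distinct standpoints and probes, so (G2) turns $\mathfrak D$ into a countermodel satisfying $\mathcal K$.

Thus the formula is satisfiable iff $\mathcal K\not\models\varphi$. ∎

Theorems 11, 13 and 14 classify all diamond formulas. The other statements reduce to satisfiability, which is in PTime by Lemma 5. This gives the main result.

**Theorem 15 (Trichotomy).** *Let $\varphi$ be any Standpoint $\mathcal{EL}+$ statement.*

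1. *If $\varphi$ is a diamond formula and one of its spectra has a fork, then $\mathrm{Ent}(\varphi)$ is r.e.-complete, and hence undecidable.*
2. *If $\varphi$ is a diamond formula, none of its spectra has a fork, and one of them has both a join conflict and a product conflict, then $\mathrm{Ent}(\varphi)$ is coNP-complete.*
3. *In all other cases, $\mathrm{Ent}(\varphi)$ is in PTime.*

*For chain-free $\varphi$ and chain-free input KBs, the same classification holds with ExpTime-completeness in case 1.*

The last sentence uses Lemma 10 for the upper bound.

**Example 3.** Let $A,B,C,D$ be distinct concept names, and let $\varphi=\Diamond_*[\mu]$.

| | $\mu$ | $\mathrm{Ent}(\varphi)$ |
|---|---|---|
| 1 | $\neg(A\sqsubseteq B)\wedge\neg(B\sqsubseteq A)$ | undecidable |
| 2 | $\neg(\top\sqsubseteq A)\wedge\neg(\top\sqsubseteq B)$ | undecidable |
| 3 | $\neg(\top\sqsubseteq\Diamond_*A)\wedge\neg(\top\sqsubseteq B)$ | in PTime |
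| 4 | $\neg A(a)\wedge\neg B(a)$ | coNP-complete |
| 5 | $(C\sqsubseteq\bot)\wedge\mathrm{ne}(A)\wedge\mathrm{ne}(B)$ | in PTime |
| 6 | $(C\sqsubseteq\bot)\wedge(D\sqsubseteq\bot)\wedge\mathrm{ne}(A)$ | in PTime |
| 7 | $(C\sqsubseteq\bot)\wedge(D\sqsubseteq\bot)\wedge\mathrm{ne}(A)\wedge\mathrm{ne}(B)$ | coNP-complete |

In rows 1, 2 and 4, there is a countermodel with two worlds whose states are $(1,2)$ and $(2,1)$. For row 1, take $\emptyset\ne A\subsetneq B$ in one world and $\emptyset\neq B\subsetneq A$ in the other. These states form a fork in rows 1 and 2, and a conflict of both kinds in row 4.

In row 3, the first axiom has the same value in all worlds, which excludes join conflicts. Row 5 has no product conflict, and row 6 has no join conflict.

For row 7, take four worlds whose sets of non-empty concept names are $\{A\}$, $\{B\}$, $\{A,B,C\}$ and $\{A,B,D\}$. The first two give a join conflict and the last two a product conflict. Rows 4 and 7 have no forks, since every active, unexcused world satisfies $\mu$.

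Combining rows 1 and 4 with Lemmas 8–10 settles the case where the statement is part of the input.

**Corollary 16.** *Statement entailment in Standpoint $\mathcal{EL}+$ is r.e.-complete. It is*

- *in PTime for statements with at most one negated axiom,*
- *coNP-complete for statements with at most one negated inclusion,*
- *ExpTime-complete for chain-free KBs and statements.*

**Corollary 17.** *One can decide which case of Theorem 15 applies to $\Diamond_s[\mu]$, provided that $\mu$ is chain-free or contains no modal concepts.*

*Proof.* It suffices to decide whether at most four given states lie in a common spectrum of $\varphi$. This holds iff the KB consisting of their formulas $\Diamond_s[\mu_p]$ does not entail $\varphi$. Lemma 10 decides this in the chain-free case.

Without modal concepts, it holds iff each of the states violates $\mu$ and has a satisfiable $\mu_p$, which Lemma 5 decides. Indeed, ordinary models of the $\mu_p$ can be inflated to the same infinite size, with distinct individuals denoting distinct elements. They can then serve as the worlds of one structure. ∎

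## 5 Conclusion and Future Work

Satisfiability and entailment behave very differently in Standpoint $\mathcal{EL}+$. The first is tractable, while the second is undecidable for a statement with two literals. We classified the entailment problem of every statement and found only three levels of difficulty. For implementations, Lemma 8 gives a polynomial-time procedure for diamond formulas with at most one negated axiom. In particular, it decides whether a KB entails that a given ordinary $\mathcal{EL}+$ ontology is conceivable.

Three questions remain open. First, Theorem 15 covers statements that contain both role chains and modal concepts, but we do not know whether its criterion is decidable for them. Second, our undecidability proof uses arbitrary role chains, and we have not determined the complexity under the regularity restriction of OWL 2. Third, one may fix an arbitrary Boolean combination of axioms in place of a monomial and ask whether a similar classification holds.

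## References

Baader, F.; Brandt, S.; and Lutz, C. 2005. Pushing the $\mathcal{EL}$ envelope. In *Proc. IJCAI*.

Baldoni, M.; Giordano, L.; and Martelli, A. 1998. A tableau calculus for multimodal logics and some (un)decidability results. In *Proc. TABLEAUX*.

Gabbay, D. M.; Kurucz, A.; Wolter, F.; and Zakharyaschev, M. 2003. *Many-Dimensional Modal Logics: Theory and Applications*. Elsevier.

Gómez Álvarez, L., and Rudolph, S. 2021. Standpoint logic: Multi-perspective knowledge representation. In *Proc. FOIS*.

Gómez Álvarez, L., and Rudolph, S. 2025. Putting perspective into OWL [sic]: Complexity-neutral standpoint reasoning for ontology languages via monodic S5 over counting two-variable first-order logic. arXiv:2508.00653.

Gómez Álvarez, L.; Rudolph, S.; and Strass, H. 2023a. Tractable diversity: Scalable multiperspective ontology management via Standpoint $\mathcal{EL}$. In *Proc. IJCAI*. arXiv:2302.13187.

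Gómez Álvarez, L.; Rudolph, S.; and Strass, H. 2023b. Pushing the boundaries of tractable multiperspective reasoning: A deduction calculus for Standpoint $\mathcal{EL}+$. In *Proc. KR*, 333–343. arXiv:2304.14323.

Gutiérrez-Basulto, V.; Ibáñez-García, Y.; Kontchakov, R.; and Kostylev, E. V. 2015. Queries with negation and inequalities over lightweight ontologies. *Journal of Web Semantics* 35:184–202.

Hopcroft, J. E., and Ullman, J. D. 1979. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley.

Jeavons, P.; Cohen, D.; and Gyssens, M. 1997. Closure properties of constraints. *Journal of the ACM* 44(4):527–548.

Krötzsch, M. 2010. Efficient inferencing for OWL EL. In *Proc. JELIA*.

Lutz, C., and Wolter, F. 2012. Non-uniform data complexity of query answering in description logics. In *Proc. KR*.

Ozaki, A., and Troquard, N. 2019. Learning ontologies with epistemic reasoning: The $\mathcal{EL}$ case. arXiv:1902.03273.

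Pratt, V. R. 1979. Models of program logics. In *Proc. FOCS*.

Rosati, R. 2007. The limits of querying ontologies. In *Proc. ICDT*.

Schaefer, T. J. 1978. The complexity of satisfiability problems. In *Proc. STOC*.

## A Proofs for Section 3

### Proof of Lemma 4

Let $\kappa$ be an infinite cardinal at least as large as every layer. Inflate each layer by $\kappa$, placing distinct individuals on distinct elements. Each layer now has exactly $\kappa$ unnamed elements of each realised modal type, and the witnesses in (L2) can be taken to be unnamed.

Let $\Delta$ consist of the individuals and of $\kappa$ further elements for each realised modal type. By (L1), each $d\in\Delta$ thereby has a modal type $\tau_d$. The worlds are all pairs $(\mathcal I,f)$, where $\mathcal I$ is a layer and $f$ is a bijection from $\Delta$ to its domain that respects individuals and modal types. Concept and role names are pulled back along $f$. If $\mathcal I$ is a $t$-layer, we put $(\mathcal I,f)$ into $\sigma(u)$ iff $t\le u$. Then all standpoints are non-empty, $\sigma(*)=\Pi$, and the sharpenings hold by the definition of $\le$.

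We show by induction on $C\in\mathrm{Sub}$ that $d\in C^{(\mathcal I,f)}$ iff $f(d)\in C^{\mathcal I}$. Only the modal cases need an argument.

If $\Box_uC\in\tau_d$, then $d$ lies in $C$ at every $u$-world, by the axiom $\Box_uC\sqsubseteq C$ and the induction hypothesis. Likewise, if $\Diamond_uC\notin\tau_d$, then $d$ lies in $C$ at no $u$-world.

In the other two cases, $\tau_d$ has a demand at $u$. If $d$ is an individual, it meets this demand in some $u$-layer by (L3). Otherwise, (L2) gives an unnamed witness of type $\tau_d$ in some $u$-layer, and one of our bijections maps $d$ to it. In both cases the induction hypothesis yields the required $u$-world.

Hence worlds and layers agree on the axioms over $\mathrm{Sub}$. The boxed axioms of $\mathcal K$ hold by the definition of $\mathrm{Ax}(t)$. ∎

### Reasoning within one layer

We need the familiar canonical models of the $\mathcal{EL}$ family (Baader, Brandt, and Lutz 2005; Krötzsch 2010). We include the argument because self-loops are allowed on all roles here. The *type* of an element is the set of members of $\mathrm{Sub}$ that contain it.

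**Lemma 18.** *Let $\mathcal O$ be a finite set of axioms over $\mathrm{Sub}$ that mentions an individual, with modal concepts read as names. Let $\mathcal T$ be its set of inclusions. Consistency of $\mathcal O$ is decidable in polynomial time. If $\mathcal O$ is consistent, one can also compute in polynomial time types $\mathrm{tp}(a)$ for its individuals, a set $\mathrm{Gen}\subseteq\mathrm{Sub}$, and types $\mathrm{tp}(F)\ni F$ for $F\in\mathrm{Gen}$, such that:*

(a) *$\mathcal O\models C(a)$ for $C\in\mathrm{tp}(a)$. For $F\in\mathrm{Gen}$ and $C\in\mathrm{tp}(F)$, we have $\mathcal O\models\mathrm{ne}(F)$ and $\mathcal T\models F\sqsubseteq C$.*

(b) *$\mathcal O$ has a model, called canonical, in which each individual $a$ has type $\mathrm{tp}(a)$, and the types of the unnamed elements are exactly the $\mathrm{tp}(F)$ with $F\in\mathrm{Gen}$.*

*Proof.* Use fresh roles to reduce all chains to length at most two. Read the members of $\mathrm{Sub}$ as unary predicates and $\mathcal O$ as facts and Horn rules. For the concepts in $\mathrm{Sub}$, add

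$$\top(x),\qquad(C\sqcap D)(x)\leftrightarrow C(x)\wedge D(x),\qquad(\exists R.\mathsf{Self})(x)\leftrightarrow R(x,x),$$
$$R(x,y)\wedge C(y)\to(\exists R.C)(x).$$

Finally, let each atom $(\exists R.F)(x)$ *create* one new child $y$ of $x$, with $R(x,y)$ and $F(y)$.

The result of applying these rules exhaustively maps homomorphically into every model of $\mathcal O$. If it contains no $\bot$-atom, it is itself a model, in which predicates agree with concept extensions.

An edge leaving an unnamed element ends in that element or in one of its descendants. Apart from creation, each rule derives an atom with first argument $x$ from atoms on paths starting at $x$. Hence the subtree of an element created for $F$ is just the result of applying the rules to $F(y)$ and $\mathcal T$. Its root type $\mathrm{tp}(F)$ thus depends only on $F$. With $\mathrm{Gen}$ the set of concepts for which an element is created, (a) and (b) follow.

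To compute the types, use the individuals and one node $x_F$ with the fact $F(x_F)$ for each $F\in\mathrm{Sub}$. Let $[R,F](x)$ record an $R$-edge from $x$ to an element other than $x$ that was created for $F$. Keep all rules except creation, and add

- $(\exists R.F)(x)\to[R,F](x)$;
- $[R,F](x)\wedge C(x_F)\to(\exists R.C)(x)$, for $\exists R.C\in\mathrm{Sub}$;
- $[R,F](x)\to[S,F](x)$, for each $R\sqsubseteq S$;
- for each $R\circ S\sqsubseteq T$, rules deriving $[T,F](x)$ from each of the bodies
$$R(x,y)\wedge[S,F](y),\qquad[R,F](x)\wedge S(x_F,x_F),\qquad[R,G](x)\wedge[S,F](x_G).$$

Binary atoms now represent only loops and edges between individuals. The new rules are the original ones, split according to which edges lead to a different, unnamed element. By induction on derivations in both directions, this polynomial-size Horn program derives exactly the types above.

The set $\mathrm{Gen}$ is the least set that contains $F$ whenever $[R,F](x)$ is derived for an individual $x$, or for $x=x_G$ with $G\in\mathrm{Gen}$. Finally, $\mathcal O$ is inconsistent iff $\bot$ belongs to the type of an individual or of a member of $\mathrm{Gen}$. ∎

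### Proof of Lemma 5

Normalise the KB, and include the concepts of the conditional axioms in $\mathrm{Sub}$.

**Algorithm.** We maintain a set $E$ of *constants*, each with a set $\tau(e)\subseteq\mathrm{Mod}$. Initially $E$ consists of the individuals. Further constants are triples $\langle t,H,F\rangle$, where $H$ is a set of heads and $F\in\mathrm{Sub}$. Such a triple stands for an element that lies in $F$ at a $t$-world satisfying $H$. Each constant starts with $\tau(e)$ equal to the set of all $\Diamond_u\top$.

A *site* is a pair $(t,B(e))$ with $e\in E$ and $\Diamond_tB\in\tau(e)$. For a site and a set $H$ of heads, let $\mathcal O_H$ consist of

- $\mathrm{Ax}(t)$, $H$ and $B(e)$,
- $M(e')$ for all $e'\in E$ and $M\in\tau(e')$,
- $F\sqsubseteq M$ for all $\langle t,H,F\rangle\in E$ and $M\in\tau(\langle t,H,F\rangle)$.

To *evaluate* the site, start with $H=\emptyset$ and apply Lemma 18 to $\mathcal O_H$. Reject the input if $\mathcal O_H$ is inconsistent. If a conditional axiom with standpoint $u\ge t$ has its body true in the canonical model and its head outside $H$, add the head to $H$ and repeat. When there is no such axiom, make the following updates.

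- (U1) For each $e'\in E$, add $\mathrm{tp}(e')\cap\mathrm{Mod}$ to $\tau(e')$.
- (U2) If $B=\top$, then for each $e'\in E$ and each $\Box_tC\in\mathrm{Mod}$ with $C\in\mathrm{tp}(e')$, add $\Box_tC$ to $\tau(e')$.
- (U3) For each $F\in\mathrm{Gen}$, put $\langle t,H,F\rangle$ into $E$ and add $\mathrm{tp}(F)\cap\mathrm{Mod}$ to $\tau(\langle t,H,F\rangle)$.

Evaluate all sites repeatedly, and accept after a round without changes. There are at most $2^h$ sets $H$, so the number of constants, sites and updates is polynomial.

**Soundness.** Let $\mathfrak D$ be a model of the input. For an individual $a$, let $W(a)$ contain just the element it denotes. Let $W(\langle t,H,F\rangle)$ be the union of the sets $F^\pi$ over all $t$-worlds $\pi$ that satisfy $H$. We show that the algorithm does not reject, and that it preserves the following invariant: for each $e\in E$, the set $W(e)$ is non-empty and contained in every $M\in\tau(e)$.

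Consider a site $(t,B(e))$. Interpret each constant $e'$ by an arbitrary member of $W(e')$. By the invariant, some $t$-world satisfies $B(e)$.

Let $\pi$ be any such world. If $\pi$ satisfies the current $H$, then it satisfies $\mathcal O_H$, again by the invariant. A body that is true in the canonical model follows from $\mathcal O_H$ by Lemma 18. So $\pi$ also satisfies each head that is added. By induction, $\pi$ satisfies every $\mathcal O_H$ considered, and no rejection occurs.

Update (U1) preserves the invariant because the members of the sets $W(e')$ were arbitrary and modal concepts do not depend on the world. For (U2), note in addition that $\pi$ can be any $t$-world when $B=\top$.

For (U3), the concept $F$ is non-empty at $\pi$, so $W(\langle t,H,F\rangle)\neq\emptyset$. Moreover, the inclusions of $\mathcal O_H$ hold at every $t$-world satisfying $H$. By Lemma 18(a), so does $F\sqsubseteq M$ for each $M\in\mathrm{tp}(F)$.

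**Completeness.** Suppose the algorithm accepts. For each site $(t,B(e))$, take its final canonical model from the last round as a $t$-layer.

In each layer, a constant $e'$ has modal type exactly $\tau(e')$, by the assertions $M(e')$ and (U1). An unnamed element of type $\mathrm{tp}(F)$ has modal type exactly $\tau(\langle t,H,F\rangle)$, by the inclusions $F\sqsubseteq M$ and (U3). This gives (L1).

A demand for $B$ at $t$ of $\tau(e)$ is met by $e$ in the layer of $(t,B(e))$. A demand for $\neg C$ at $t$ is met by $e$ in the layer of $(t,\top(e))$, by (U2). This gives (L2) and (L3), and there is a $t$-layer for each $t$.

By the stopping condition of site evaluation, each $t$-layer satisfies the implications of all conditional axioms with standpoint $u\ge t$. Lemma 4 therefore yields a model of the input. ∎

### Proof of Lemma 10

It suffices to treat normal $\mathcal K$ and $\varphi=\Diamond_s[\mu]$. A *kind* is a pair $(t,\lambda)$. If $t\le s$, then $\lambda$ is one of the literals $\neg\alpha_i$ or $\beta_j$. Otherwise $\lambda$ is $\top\sqsubseteq\top$. There are polynomially many kinds.

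We try all sets $\Gamma$ of kinds in which every standpoint occurs, together with all assignments of modal types to the individuals. For each of these exponentially many choices, let $\mathcal M$ initially contain all modal types. Call a $t$-layer *admissible for* $(t,\lambda)\in\Gamma$ if it satisfies $\lambda$, gives the individuals their assigned modal types, and realises only modal types from $\mathcal M$. Repeatedly delete $\tau$ from $\mathcal M$ if

- for some kind in $\Gamma$, no admissible layer realises $\tau$, or
- some demand of $\tau$ at some $t$ is met by no element of modal type $\tau$ in an admissible $t$-layer.

When $\mathcal M$ is stable, report non-entailment if each kind in $\Gamma$ has an admissible layer and each individual meets each of its demands in some admissible layer.

Given a countermodel satisfying $\mathcal K$, let $\Gamma$ contain the kinds $(t,\lambda)$ such that some $t$-world satisfies $\lambda$, and assign the individuals their actual modal types. By induction, no modal type of the countermodel is ever deleted, so the procedure reports non-entailment.

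Conversely, suppose that it does so. Choose admissible layers witnessing all tests of the last round and the final check. Extend each of them by disjoint summands, adding for each $\tau\in\mathcal M$ an admissible layer of the same kind that realises $\tau$. The individuals stay in the original part. As in Lemma 6, this preserves $\mathrm{Ax}(t)$ and $\lambda$. The resulting set is coherent, and Lemma 4 yields a countermodel satisfying $\mathcal K$.

It remains to bound the cost of one test. Remove a negative $\lambda$ by a probe, and name the requested element by a fresh individual. The test then asks for an ordinary model of polynomially many chain-free axioms, with constraints on the types of individuals and with all modal types in $\mathcal M$. By inflation, distinct individuals may be assumed to denote distinct elements. This is decided by ordinary type elimination (Pratt 1979):

1. Extend $\mathrm{Sub}$ by the subconcepts of the probe and by all $\exists R.\mathsf{Self}$. List the types that have their modal part in $\mathcal M$ and respect $\top$, $\bot$, $\sqcap$ and the concept inclusions. Require also that loops are inherited by super-roles, and that $\exists R.\mathsf{Self}$ and $C$ imply $\exists R.C$ whenever the latter is in $\mathrm{Sub}$.
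2. Call $\theta'$ an $R$-successor of $\theta$ if $D\in\theta'$ implies $\exists S.D\in\theta$ for all $\exists S.D\in\mathrm{Sub}$ such that $S$ is $R$ or a super-role of $R$. Repeatedly delete each type that contains some $\exists R.C$ but has no remaining $R$-successor containing $C$.
3. Try all assignments of remaining types to the individuals. Check the given constraints, the concept assertions, and the successor condition for each role assertion. For an assertion $R(a,a)$, also check that the type of $a$ contains $\exists R.\mathsf{Self}$.

Each test takes exponential time, and there are exponentially many tests. ∎
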